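# Negative L2 Regularization Gives the Softmax Policy Gradient Bandit the Optimal √T Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aniţa and Turinici asked for the best schedule of the $L2$ regularization coefficient in the softmax policy gradient algorithm for the Multi Armed Bandit. We answer this question for the growth of the worst-case regret with the horizon $T$: the schedule they tested is optimal once its sign is reversed. With $k$ arms, a suitable constant step $\rho$ and $\gamma_t=-\nu/(1+\rho t)$, for any $0<\nu<1/2$, the regret is at most $\mathrm{poly}(k)\sqrt T$ on every bandit with rewards in $[0,1]$. A step tuned to the smallest gap $\Delta_{\min}$ gives $\mathrm{poly}(k)\log T/\Delta_{\min}$. In contrast, every stable decaying schedule with $\gamma_t\ge0$ has worst-case regret at least $T^{2/3-O(1/k)}$, even when it is tuned to the horizon.

## 1 Introduction

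The softmax policy gradient is the prototype of many Reinforcement Learning algorithms, and the Multi Armed Bandit (MAB) is the simplest problem on which it must balance exploration and exploitation [14, section 2.8]. Aniţa and Turinici [1] added an $L2$ penalty to this procedure and proved convergence when its coefficient is a large constant. They observed numerically that the schedule $\gamma_t=\gamma_0/(1+\eta t)$ performs well, and left the optimal schedule as an open question.

We judge a schedule by its worst-case regret after $T$ steps. With $k$ arms, no algorithm does better than the order $\sqrt{kT}$ [3]. We show that the algorithm of [1] attains the order $\sqrt T$, with no logarithmic loss, if $\gamma_0$ is **negative**. We also show that no decaying schedule of the usual sign attains it. The separation is a power of $T$, for every $k\ge5$ with constant steps and for every $k\ge15$ with arbitrary nonincreasing steps.

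The mechanism is the following. While poor arms are still being played, every good arm is reinforced in proportion to its probability, which amplifies the sampling errors between good arms. A positive penalty keeps the poor arms in play and prolongs this effect. A negative one removes them so quickly that the total amplification they cause is bounded independently of $T$ and of the gaps.

After a review of earlier work, section 2 fixes the notations. Section 3 contains the upper and lower bounds, and section 4 discusses their scope.

### 1.1 Brief literature review

Mei et al. analyzed the unregularized algorithm with exact gradients [11], and then proved almost sure convergence of the stochastic version for small [12] and for arbitrary [13] constant steps. Its regret is more delicate. Baudry et al. [4] showed that with two arms the regret changes from logarithmic to polynomial at a step size of the order of the gap.

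For general $k$, Lattimore [9, 10] obtained a regret $O(k\log k\log T/\rho)$ when $\rho\lesssim\Delta_{\min}^2/\log T$. He also proved, for a diffusion model with logarithmically many arms, that the square of the gap cannot be avoided [9]. Jia and Ouyang [7] allow $\rho\lesssim\Delta_{\min}/k$, but their diffusion bound has an additive term that grows like $(\Delta_{\max}/\Delta_{\min})^{k-1}$. Proposition 1 below has neither the square nor such a term.

Among regularized algorithms, [2] continues [1] with convergence results for positive $\gamma_t\searrow0$, and [6] gives gap-dependent sample complexities for a log-barrier. We know of no earlier $O(\sqrt T)$ worst-case bound for the iteration of [1] with an arbitrary number of arms.

Negative penalties are known to be optimal in some ridge regression problems [8]. Here a negative penalty amounts to an increasing inverse temperature. A constant temperature appears in the appendix of [1], and temperature schedules for a softmax of empirical means, which is a different algorithm, are studied in [5].

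Our lower bound uses the kind of instance introduced by Lattimore [9], with two nearly tied arms and several poor ones. The observation that the algorithm then picks a winner at random is also his. We use estimates on $e^{-H(a)}$ like those of [7, 9, 10], and a smoothness bound in the spirit of [12]. The main new tool is the Lyapunov function of Lemma 2.

## 2 The softmax policy gradient Multi Armed Bandit with signed L2 regularization

There are $k\ge2$ arms. Arm $a$ yields independent rewards $R(a)\in[0,1]$ with mean $q_*(a)$. We label the arms so that arm 1 is optimal, and put $\Delta(a)=q_*(1)-q_*(a)$. A preference vector $H\in\mathbb R^k$ defines the policy $\Pi_H(a)=e^{H(a)}/\sum_be^{H(b)}$.

At time $t\ge0$ the agent draws $A_t\sim\Pi_{H_t}$, receives $R_t\sim R(A_t)$, and updates

$$H_{t+1}=(1-\rho_t\gamma_t)H_t+\rho_tu_t,\qquad u_t(a)=(R_t-\bar R_t)\big(\mathbb 1_{a=A_t}-\Pi_{H_t}(a)\big).\tag{1}$$

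Here $\bar R_t$ is the average of $R_0,\dots,R_{t-1}$, with $\bar R_0=0$. The sequences $\rho_t>0$ and $\gamma_t$ are deterministic. This is the stochastic gradient ascent of [1] on $\langle q_*,\Pi_H\rangle-\frac{\gamma_t}2\|H\|_2^2$, except that $\gamma_t$ may be negative.

Define

$$r(H)=\langle\Delta,\Pi_H\rangle,\qquad \mathrm{Reg}(T)=\sum_{t<T}\mathbb E[r(H_t)],\qquad f=-\nabla r,$$

so that

$$f_a(H)=\Pi_H(a)\big(r(H)-\Delta(a)\big)=\Pi_H(a)\big(q_*(a)-\langle q_*,\Pi_H\rangle\big).$$

We write $\|\cdot\|$ for the supremum norm, $\mathcal F_t$ for the information available before $A_t$ is drawn, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

## 3 Theoretical regret results

We often use $e^y\le1+y+y^2$ for $|y|\le1$. We also use the maximal Azuma–Hoeffding inequality: if the increments of a martingale lie, conditionally, in intervals of deterministic lengths $2c_j$, then it ever deviates by $x$ from its initial value with probability at most $2\exp(-x^2/(2\sum c_j^2))$.

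**Lemma 1.**

1. We have $\|u_t\|\le1$, $\sum_au_t(a)=0$, $\mathbb E_t[u_t]=f(H_t)$ and $\mathbb E_t[u_t(a)^2]\le\Pi_{H_t}(a)(1-\Pi_{H_t}(a))$.
2. There is a universal constant $C$ such that, for all $H$ and all $\|d\|\le3$,
$$r(H+d)\le Cr(H),\qquad\|f(H)\|\le r(H),\qquad\|f(H+d)-f(H)\|\le C\|d\|\,r(H),$$
$$r(H+d)\le r(H)-\langle f(H),d\rangle+C\|d\|^2r(H).$$
3. We have $-\langle f(H),H\rangle\le r(H)\log k$.

*Proof.* **Item 1** is the usual computation [1, 14]. It only requires that $\bar R_t\in[0,1]$ be $\mathcal F_t$-measurable.

**Item 2.** Replacing $H$ by $H+d$ multiplies each probability, and hence $r$, by a factor in $[e^{-2\|d\|},e^{2\|d\|}]$. Moreover $f_a$ is the difference of $\Pi_H(a)r(H)$ and $\Pi_H(a)\Delta(a)$, which both lie in $[0,r(H)]$. This gives the first three bounds. The last one is Taylor's formula, since the second derivative of $\theta\mapsto\Pi_{H+\theta d}(a)$ is at most $4\|d\|^2\Pi_{H+\theta d}(a)$.

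**Item 3.** The left side equals $\sum_a\Pi_H(a)\Delta(a)(H(a)-\langle H,\Pi_H\rangle)$. The last factor is $\log\Pi_H(a)$ plus the entropy of $\Pi_H$, so it is at most $\log k$. ∎

### 3.1 Negative regularization with linear decay

We consider the schedule

$$\rho_t=\rho,\qquad\gamma_t=-\frac{\nu}{1+\rho t},\qquad0<\nu<\frac12.\tag{2}$$

**Proposition 1.** There is a constant $C_\nu$, depending only on $\nu$, such that the following holds for every $k\ge2$ and every bandit with rewards in $[0,1]$.

1. Use (2) with $\|H_0\|\le\rho$. If $\rho\le k^{-C_\nu}T^{-1/2}$, then $\mathrm{Reg}(T)\le k^{C_\nu}/\rho$. The largest allowed step gives
$$\mathrm{Reg}(T)\le k^{2C_\nu}\sqrt T.$$
2. Use (2) with $\|H_0\|\le\rho$. Suppose that $\Delta_{\min}=\min_{a\ne1}\Delta(a)>0$, that $p\in(0,1/2]$, and that $\rho\le k^{-C_\nu}\Delta_{\min}/\log(1/p)$. Then $\sum_{t=0}^\infty r(H_t)\le k^{C_\nu}/\rho$ with probability at least $1-p$. For $p=1/T$, the largest allowed step gives
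$$\mathrm{Reg}(T)\le1+k^{2C_\nu}\frac{\log T}{\Delta_{\min}}.$$
3. There is a single schedule $(\rho_t,\gamma_t)$, depending only on $k$ and $\nu$, for which $\mathrm{Reg}(T)\le7k^{2C_\nu}\sqrt T$ for all $T\ge1$ and all $H_0\in\mathbb R^k$.

*Proof.* The letter $C$ denotes constants that depend only on $\nu$. We first separate the noise from the drift, and control the drift with Lemma 2 below.

**The noise.** Put $s_t=1+\rho t$, $\mu_t=\nu\rho/s_t$ and $\alpha_t=\prod_{j<t}(1+\mu_j)$. Comparison with an integral and the inequality $1+\nu x\ge(1+x)^\nu$ give

$$\sum_{i\le j<t}\mu_j\le\nu+\nu\log\frac{s_t}{s_i},\qquad s_t^\nu\le\alpha_t\le2s_t^\nu.\tag{3}$$

Define

$$M_t=H_0+\rho\sum_{j<t}\frac{u_j-f(H_j)}{\alpha_{j+1}},\qquad\hat H_t=H_t-\alpha_tM_t.$$

Then $M_t$ is a martingale, $\hat H_0=0$, and $\hat H_{t+1}=(1+\mu_t)\hat H_t+\rho f(H_t)$. By induction $\|H_t\|,\|\hat H_t\|\le2s_t$, so $\mu_t\|H_t\|$ and $\mu_t\|\hat H_t\|$ are at most $\rho$.

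Let $K$ be the constant of Lemma 2 and $\varepsilon=k^{-K}/C'$, where the universal constant $C'\ge1$ is fixed below. Take an integer $n\ge1$ such that

$$\Lambda:=\frac{(1-2\nu)\varepsilon^2}{32\rho s_n}\ge1.$$

This implies $\rho\alpha_n\le\varepsilon/2$ and $\rho^2n\le1$. Let $\tau$ be the minimum of $n$ and the first time at which $\|M_t\|>\varepsilon/\alpha_n$.

We have $\|M_0\|\le\varepsilon/(2\alpha_n)$, and (3) gives $\sum_{j<t}\rho^2\alpha_{j+1}^{-2}\le\rho s_t^{1-2\nu}/(1-2\nu)$. The Azuma–Hoeffding inequality therefore yields

$$\mathbb P(\tau\le t)\le2k\exp\big(-\Lambda(s_n/s_t)^{1-2\nu}\big),\qquad t<n.\tag{4}$$

**The drift.** For $t<\tau$, $\theta\in[0,1]$ and $s=s_t+\theta\rho$, set

$$w_s=\frac{\alpha_t(1+\theta\mu_t)}{\alpha_n},\qquad h_s=(1+\theta\mu_t)\Big(\hat H_t+\frac{\theta\rho f(H_t)}{1+\mu_t}\Big).$$

These functions are continuous on $[1,s_\tau]$, with $w\le1$ and $h_{s_t}=\hat H_t$. Differentiating in $s$ gives

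$$\frac{w'}w=\frac\nu{s_t+\theta\nu\rho}\ge\frac\nu s,\qquad h'=\frac{w'}wh+\frac{1+\theta\mu_t}{1+\mu_t}f(H_t).$$

Also $\|h_s-H_t\|\le2\rho+\alpha_t\|M_t\|\le2\varepsilon w_s$ and $\mu_t\le\rho\le\varepsilon w_s$. By Lemma 1, for a universal $C'$,

$$\|h'-f(h)-(w'/w)h\|\le C'\varepsilon\,w\,r(h)=k^{-K}w\,r(h).$$

Thus Lemma 2 applies on every sample path. Since $\|H_\tau-\hat H_\tau\|\le\varepsilon+2\rho$, Lemma 1 transfers its conclusions to $H_t$:

$$\sum_{t<\tau}r(H_t)\le\frac{Ck^K}\rho,\qquad r(H_\tau)\le\frac{Ck^K}{s_\tau}.\tag{5}$$

**Item 1.** Take $n=T$ and $m=(1+\log k)/(1-2\nu)$. Since $\rho s_T\le2k^{-C_\nu}$, we have $\Lambda\ge2m$ when $C_\nu$ is large. It remains to bound the regret after $\tau$.

Items 2 and 3 of Lemma 1, applied with $d=\mu_tH_t+\rho u_t$, give

$$\mathbb E_t[r(H_{t+1})]\le(1+\mu_t\log k+C\rho^2)\,r(H_t).$$

We iterate this inequality from time $\tau$ and use (3), (5) and $T/s_T\le1/\rho$. This yields

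$$\mathbb E\sum_{\tau\le t<T}r(H_t)\le\frac{Ck^{K+1}}\rho\,\mathbb E[Y^m],\qquad Y=(s_T/s_\tau)^{1-2\nu}\,\mathbb 1_{\tau<T}.$$

The variable $Y$ is either $0$ or larger than $1$. By (4), $\mathbb P(Y\ge j)\le2ke^{-2mj}$ for $j\ge1$. Hence

$$\mathbb E[Y^m]\le2k\sum_{j\ge1}(j+1)^me^{-2mj}\le2k\sum_{j\ge1}e^{-mj}\le2.$$

Together with (5), this proves item 1.

**Item 2.** Put $z_t(a)=H_t(1)-H_t(a)$ and

$$V_t=\sum_a\Delta(a)e^{-z_t(a)}=\frac{r(H_t)}{\Pi_{H_t}(1)},\qquad\bar V=e^{-2/\nu}\Delta_{\min}.$$

Let $n\ge1$ be the first integer for which the bound $Ck^K/s_n$ in (5) is at most $\bar V/4$. Then $s_n\le Ck^K/\Delta_{\min}$. Take now $m=\lceil\log_2(2/p)\rceil$. For $C_\nu$ large we have $\Lambda\ge\log(4k/p)$ and $m\rho\le\Delta_{\min}/8$.

By (4), $\tau=n$ with probability at least $1-p/2$. On this event $V_n\le\bar V/2$, because $1-\Pi_H(1)\le r(H)/\Delta_{\min}$.

Suppose that $V_t\le\bar V$. Then $\Pi_{H_t}(1)\ge3/4$, and $z_t(a)\ge2/\nu$ for every $a\ne1$. For such $a$,

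$$\mathbb E_t[u_t(1)-u_t(a)]\ge\frac{r(H_t)}2,\qquad\mathbb E_t[(u_t(1)-u_t(a))^2]\le\frac{4r(H_t)}{\Delta_{\min}}.$$

It follows that $\mathbb E_t[e^{-m\rho(u_t(1)-u_t(a))}]\le1$. Furthermore $e^{-\mu_tz_t(a)}\le e^{-2\rho/s_t}\le(s_t/s_{t+1})^2$. Jensen's inequality with the weights $\Delta(a)e^{-z_t(a)}/V_t$ now gives

$$\mathbb E_t[(s_{t+1}^2V_{t+1})^m]\le(s_t^2V_t)^m.$$

So $(s_t^2V_t)^m$, started at $n$ and stopped when $V_t>\bar V$, is a nonnegative supermartingale. With conditional probability at least $1-2^{-m}\ge1-p/2$, it never exceeds $2^m$ times its initial value. In that case it is never stopped, and $r(H_t)\le\bar V(s_n/s_t)^2$ for all $t\ge n$. The sum of these terms is at most $\bar V(1+s_n/\rho)\le Ck^K/\rho$. Adding (5) proves item 2.

**Item 3.** We implement the doubling trick within the schedule. Epoch $j\ge0$ uses the step $\rho=k^{-C_\nu}2^{-j/2}$. Its first iteration has $\gamma_t=1/\rho$, which leaves $\|H\|\le\rho$ whatever the previous state. Its next $2^j$ iterations follow (2) with the clock restarted.

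Item 1 applies conditionally in each epoch, because its proof uses the baseline only through Lemma 1. Therefore

$$\mathrm{Reg}(T)\le\sum_{j:\,2^j\le T}\big(1+k^{2C_\nu}2^{j/2}\big)\le7k^{2C_\nu}\sqrt T.\qquad∎$$

**Lemma 2.** For each $\nu>0$ there is a constant $K$ with the following property. Let $h:[1,\bar s]\to\mathbb R^k$ and $w:[1,\bar s]\to(0,1]$ be continuous and piecewise $C^1$. Assume that $h=0$ at $s=1$, that $w'/w\ge\nu/s$, and that

$$\|h'-f(h)-(w'/w)h\|\le k^{-K}w\,r(h).$$

Then $\int_1^{\bar s}r(h_s)\,ds\le k^K$, and $s\,r(h_s)\le k^K$ for every $s\in[1,\bar s]$.

*Proof.* Write $\pi_a=\Pi_h(a)$, $z_a=h(1)-h(a)$, and

$$g=\pi_1r(h),\qquad G=\int_1^sg,\qquad X=sg.$$

Put $C_0=\frac32e^{3/(2\nu)}$, $C_1=C_0+2$ and $\zeta=1/(12C_1)$. Take $K$ large enough that $4k^{1-K}\le\zeta$.

We work on the largest interval starting at $1$ on which $z_a\ge-\zeta w$ for all $a$. There $\pi_1=1/\sum_ae^{-z_a}\ge1/(2k)$, and therefore

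$$z_a'=\pi_a\Delta(a)+(1-e^{-z_a})g+\frac{w'}wz_a+e_a,\qquad|e_a|\le4k^{1-K}wg.\tag{6}$$

In particular,

$$z_a'\ge\pi_a\Delta(a)+(1-e^{-z_a}-\zeta)g+\frac\nu s(z_a)_+-\zeta w'.\tag{7}$$

Since $(\log\pi_1)'=\sum_a\pi_az_a'$ and $1-e^{-z_a}\ge-2\zeta$, inequality (7) gives

$$P:=(\log\pi_1)'+3\zeta g+\zeta w'\ \ge\ \sum_a\pi_a^2\Delta(a)\ \ge0.\tag{8}$$

Next we differentiate $X=s\pi_1^2\sum_a\Delta(a)e^{-z_a}$ and use (7) without its first term:

$$\begin{aligned}X'&=g+2X(\log\pi_1)'-s\pi_1\sum_a\pi_a\Delta(a)z_a'\\&\le2XP+\zeta w'X+\pi_1\sum_a\pi_a\Delta(a)\Big[1-\nu(z_a)_++(e^{-z_a}+\zeta-1)X\Big].\end{aligned}$$

For every real $z$, both $1-\nu z_+$ and $e^{-z}+\zeta-1$ are at most $C_0e^{-z}-1/2$. For the first expression, consider separately $z\ge3/(2\nu)$ and $z<3/(2\nu)$. The bracket is thus at most $(1+X)(C_0e^{-z_a}-1/2)$.

Using $\pi_1e^{-z_a}=\pi_a$ and (8), we get $(\log(1+X))'\le C_1P+\zeta w'-g/2$. By the choice of $\zeta$,

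$$\big(\log(1+X)-C_1\log\pi_1\big)'\le-\frac g4+w'.$$

At $s=1$ we have $X\le1$ and $\pi_1=1/k$. Integration therefore gives

$$\log(1+X)+G/4\le(C_1+3)\log k.\tag{9}$$

It remains to show that the interval is all of $[1,\bar s]$. By (6), the function $y=(-z_a)_+/w$ satisfies $y'\le(2y+4k^{1-K})g$ almost everywhere. By Gronwall's lemma and (9),

$$y\le2k^{1-K}e^{2G}\le2k^{1-K+8(C_1+3)}\le\zeta/2$$

when $K$ is large. By continuity, the interval cannot end before $\bar s$. Both conclusions now follow from (9) and $r(h)\le2kg$, again for $K$ large. ∎

**Remark.** By (6), a small difference between two preferences is amplified by a factor of about $e^Gs^\nu$. Without regularization $G$ diverges, whereas (9) bounds it for every $\nu>0$. The condition $\nu<1/2$ makes the remaining factor $s^\nu$ grow more slowly than the accumulated noise.

### 3.2 Lower bounds for nonnegative decay schedules

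From now on $k\ge5$ is fixed, $T$ is large in terms of $k$, and $c,C>0$ denote constants that depend only on $k$. Put

$$\kappa=\frac{2k-4}{3k-4}\in\Big(\frac12,\frac23\Big),\qquad L=\log T,\qquad\bar\rho=T^{-2/k}L^{-4},\qquad\lambda_t=\rho_t\gamma_t.$$

**Proposition 2.** Let $H_0=0$. Let $\rho_t\in(0,1]$ and $\gamma_t\ge0$ be nonincreasing sequences, possibly depending on $k$ and $T$, which satisfy the stability condition $\rho_0\gamma_0\le1$. There is a bandit with rewards in $[0,1]$ such that:

1. $\mathrm{Reg}(T)\ge cT^\kappa L^{-3}$ if $\rho_0\le\bar\rho$;
2. $\mathrm{Reg}(T)\ge cT^\kappa L^{-3}$ if $\rho_t$ is constant;
3. $\mathrm{Reg}(T)\ge cT^{\kappa-2/k}L^{-7}$ in all cases.

The exponent in item 3 exceeds $2/3-3/k$, and it exceeds $1/2$ for $k\ge15$.

*Proof.* **Item 1.** Let $\mathbb P_\delta$ be the law of (1) when arms 1 and 2 are Bernoulli with means $1/2+\delta$ and $1/2$, and the other arms always pay $0$. Note that $\sum_aH_t(a)=0$ for all $t$. We use the functions of $H$

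$$Z=\sum_ae^{H(a)},\quad W=\sum_{a\ge3}e^{H(a)},\quad b=\frac WZ,\quad\bar H=\max_{a\ge3}H(a),\quad U=e^{-H(1)}-e^{-H(2)}.$$

Thus $U>0$ exactly when arm 2 is preferred to arm 1. We show that $U$ reaches the scale of the noise with constant probability. Lemma 3 below then keeps it positive.

Let $\gamma_*$ and $A$ be the constants of that lemma. Let $2c_*>0$ be the minimum of $b(1-b)/2$ over $\|H\|\le17$. Decreasing $\gamma_*$ if necessary, assume $\gamma_*\le\min(1/7,c_*/16)$. Put $B=1/\gamma_*+15/c_*+3$ and $N=\lfloor T^\kappa\rfloor$.

*Step 1: schedules that learn too slowly.* Starting from zero, define

$$D_{t+1}=(1-\lambda_t)D_t+\rho_tf(H_t),\qquad\beta_{t+1}=(1-\lambda_t)\beta_t+\rho_t.$$

Then $\|D_t\|\le\beta_t$. The difference $H_t-D_t$ is a weighted sum of the variables $u_j-f(H_j)$, with deterministic weights in $[0,\rho_0]$ whose sum is $\beta_t$. By Azuma–Hoeffding, the event

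$$\mathcal E=\{\|H_t-D_t\|\le1/2\text{ for all }t\le T\text{ with }\beta_t\le B\}$$

has probability at least $1-2kTe^{-1/(8B\bar\rho)}=1-o(1)$.

Suppose that $\beta_t\le B$ for all $t\le N$. Then on $\mathcal E$ the preferences stay bounded until time $N$, so the regret under $\mathbb P_0$ is at least $cN$, and we are done. We therefore assume that $\beta_t>B$ for some $t\le N$.

*Step 2: choice of a time window.* Let $\sigma_0$ be the first time with $\gamma_t\le\gamma_*$. Before it, $\beta_{t+1}$ is a convex combination of $\beta_t$ and $1/\gamma_t$. Hence $\beta_t\le1/\gamma_*$ for $t\le\sigma_0$, and so

$$\sigma_0<N,\qquad\sum_{\sigma_0\le t<N}\rho_t>15/c_*+3.\tag{10}$$

Let $\sigma'$ be the first time with $\sum_{\sigma_0\le t<\sigma'}\rho_t\ge15/c_*$, and put $\ell=\lceil L\rceil$. Let $\sigma_1$ be the first of the times $\sigma',\sigma'+\ell,\sigma'+2\ell,\dots$ such that $\rho_{\sigma_1+\ell}\ge\rho_{\sigma_1}/2$. The steps from $\sigma'$ until that time sum to at most $2\ell\rho_0=o(1)$, so $\sigma_1$ exists by (10).

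Let $\sigma$ be the first time with $\sum_{\sigma_1\le t<\sigma}\rho_t\ge1/4$. This sum is at most $1/2$. Also $\sigma_1+\ell\le\sigma\le N$, and $\beta_t\le B-2$ for $t\le\sigma$. All these times are deterministic.

Set $v=16\sum_{\sigma_1\le t<\sigma}\rho_t^2$. The Cauchy–Schwarz inequality and monotonicity give

$$1/N\le v\le8\bar\rho,\qquad v\ge4L\rho_{\sigma_1}^2,\qquad v\ge\rho_t\ \text{ for }t\ge\sigma.\tag{11}$$

*Step 3: the state at the start of the window.* Under $\mathbb P_0$ we have $f_1,f_2\ge0$, $f_a\le0$ for $a\ge3$, and $f_1+f_2=b(1-b)/2$. Hence $d_t=D_t(1)+D_t(2)$ satisfies $\|D_t\|\le d_t$.

On $\mathcal E$, for $\sigma_0\le t<\sigma_1$, we get $d_{t+1}\ge d_t+c_*\rho_t$ if $d_t\le16$, and $d_{t+1}\ge15$ otherwise. Thus $d_{\sigma_1}\ge15$. Arms 1 and 2 are exchangeable under $\mathbb P_0$, so the event

$$\mathcal G_1=\big\{\|H_{\sigma_1}\|\le B-1,\ \ H_{\sigma_1}(2)\ge\max(7,H_{\sigma_1}(1)),\ \ \bar H_{\sigma_1}\le1/2\big\}$$

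has $\mathbb P_0$-probability at least $1/2-o(1)$.

*Step 4: a change of measure.* Let $\mathbb Q$ be obtained from $\mathbb P_0$ by raising the mean of arm 2 by $\delta_t=A'\rho_t/\sqrt v$ at the times $\sigma_1\le t<\sigma$. The constant $A'$ is chosen below. By (11), $\delta_t\le1/4$ for $T$ large.

On $\mathcal G_1$, whatever the rewards, the bounds $\|H_t\|\le B$, $H_t(2)\ge6$ and $\bar H_t\le1$ hold for $\sigma_1\le t\le\sigma$. Since $e^{-H(a)}\Pi_H(a)=1/Z$, a Taylor expansion under $\mathbb Q$ gives

$$U_{t+1}=a_tU_t+\rho_t\delta_t/Z_t+\xi_t+O(\rho_t^2).$$

Here $\xi_t$ is a martingale difference with $|\xi_t|\le C\rho_t$. The factor $a_t$ is the average of $(1-\lambda_t)x^{-\lambda_t}$ for $x$ between $e^{-H_t(2)}$ and $e^{-H_t(1)}$. It is $\mathcal F_t$-measurable and satisfies $|\log a_t|\le C\rho_t$, so its products over the window lie in $[c,C]$.

Dividing by these products and summing, and using $U_{\sigma_1}\ge0$, we obtain

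$$U_\sigma\prod_{\sigma_1\le t<\sigma}a_t^{-1}\ \ge\ cA'\sqrt v-Cv+\Xi,$$

where $\Xi$ has conditional second moment at most $Cv$. These constants do not depend on $A'$. For $A'$ large, Chebyshev's inequality shows that

$$\mathcal G=\big\{\|H_\sigma\|\le B,\ \ H_\sigma(2)\ge6,\ \ \bar H_\sigma\le1,\ \ U_\sigma\ge2A\sqrt v\big\}\tag{12}$$

satisfies $\mathbb Q(\mathcal G)\ge1/5$.

Take $\delta=T^{\kappa-1}L^{-3}$. By the chain rule, the relative entropy of $\mathbb Q$ with respect to $\mathbb P_\delta$ on $\mathcal F_\sigma$ is at most $C(N\delta^2+\sum_t\delta_t^2)\le C$, because $\kappa<2/3$. By data processing it is at least $\mathbb Q(\mathcal G)\log(1/\mathbb P_\delta(\mathcal G))-\log2$. Hence $\mathbb P_\delta(\mathcal G)\ge c$.

*Step 5: conclusion.* We have $v\ge T^{-\kappa}$ and

$$\frac{1+\kappa(k-2)/2}{k-1}=1-\kappa,$$

so $\delta$ satisfies the hypothesis of Lemma 3. With probability at least $c$, arm 2 is therefore preferred to arm 1 throughout $[N,T]$. On this event $r(H_t)\ge\delta/2$ at each of these times, which gives $\mathrm{Reg}(T)\ge cT\delta$.

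**Item 2.** Only the case $\rho>\bar\rho$ remains. Lemma 4 in the appendix gives a regret of at least $cT^{1-2/k}L^{-8}$, and $1-2/k>\kappa$ for $k\ge5$.

**Item 3.** Let $\omega=\min(1,\bar\rho/\rho_0)\ge\bar\rho$. Apply item 1 to the schedule $(\omega\rho_t,\gamma_t/\omega)$, and multiply the rewards of the resulting bandit by $\omega$. On the new bandit, the schedule $(\rho_t,\gamma_t)$ produces the same process $H_t$, with $\omega$ times the regret. ∎

**Lemma 3.** There are $\gamma_*\in(0,1]$ and $A\ge1$, depending only on $k$, such that the following holds for every $B$ when $T$ is large in terms of $k$ and $B$. Let $H_0=0$ and

$$1/T\le v\le8\bar\rho,\qquad J=(LT\sqrt v)^{1/(k-1)},\qquad0\le\delta\le\frac{\sqrt v}{L^2J}.$$

Assume that $\rho_t\le v$ and $0\le\gamma_t\le\gamma_*$ for $t\ge\sigma$. Then, on the event (12),

$$\mathbb P_\delta\big(U_t>0\text{ for all }\sigma\le t\le T\mid\mathcal F_\sigma\big)\ge1/2.$$

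*Proof.* Put $\Gamma=e^{H(2)}+e^{-(k-1)\bar H}$. Among vectors whose coordinates sum to zero, consider the region

$$\mathcal T=\big\{U\ge A\sqrt v,\ \ H(2)\ge4,\ \ \bar H\le3,\ \ \Gamma\le LT\sqrt v\big\}.$$

We study one step from $H\in\mathcal T$. We omit the time index, write $\pi=\Pi_H$, and mark the values after the step by $+$.

In $\mathcal T$ the largest coordinate is $H(2)\le L$. Hence $\pi_2\ge1/k$ and $\|H\|\le kL$, and one step moves $H$ by $o(1)$. Moreover $e^{H(1)}\le1/U\le v^{-1/2}$ and $W\ge1/J$. Since $\sqrt vJ=(LTv^{k/2})^{1/(k-1)}\le CL^{-2}$, we obtain successively

$$\frac{\delta+v}{\sqrt v}\le\frac{CW}{L^2},\qquad\delta\pi_1+\rho(1-\pi_2)\le\frac{Cb}{L^2},\qquad f_2=\pi_2\Big(\frac b2-\delta\pi_1\Big)\in\Big[\frac b{4k},b\Big].\tag{13}$$

Each constraint defining $\mathcal T$ has its own Lyapunov function.

**The constraint on $\bar H$.** For $a\ge3$ let $F_a=e^{2L(H(a)-3)}$. If $H(a)\le1$, then $F_a^+\le T^{-2}$. Otherwise the regularization decreases $H(a)$, and $f_a\le-\pi_a/(2k)$ gives

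$$\mathbb E_t[F_a^+]\le F_a\big(1-L\rho\pi_a/k+4L^2\rho^2\pi_a\big)\le F_a.$$

**The constraint on $H(2)$.** Let $F_2=e^{2L(4-H(2))}$. If $H(2)\ge6$, then $F_2^+\le T^{-2}$. Otherwise $\|H\|\le6k$, so $b\ge b_*$ for some $b_*>0$ depending only on $k$. We take $\gamma_*=b_*/(48k)$. By (13),

$$\mathbb E_t[F_2^+]\le F_2\exp\Big(L\rho\big(12\gamma_*-b/(2k)+Cb/L\big)\Big)\le F_2.$$

**The constraint on $\Gamma$.** By (13) and $W\le ke^3$,

$$\mathbb E_t[e^{H^+(2)}]\le e^{H(2)}(1+2\rho b)\le e^{H(2)}+C\rho.$$

Choose $a\ge3$ with $H(a)=\bar H$. Since $\bar H\le3$, the regularization increases $e^{-(k-1)H(a)}$ by at most $C\lambda$. Hence

$$\mathbb E_t[e^{-(k-1)\bar H^+}]\le\mathbb E_t[e^{-(k-1)H^+(a)}]\le e^{-(k-1)\bar H}(1+C\rho\pi_a)+C\rho.$$

The coordinates sum to zero, so $(k-2)\bar H\ge-H(1)-H(2)$. Consequently

$$\pi_ae^{-(k-1)\bar H}\le e^{H(1)+H(2)}/Z\le e^{H(1)}\le v^{-1/2}.$$

We conclude that $\mathbb E_t[\Gamma^+]\le\Gamma+C\sqrt v$.

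**The constraint on $U$.** Let

$$F_1=(A\sqrt v/U)^{2k}e^{\psi(H(2))},\qquad\psi(y)=e^{-y/3}-y/L.$$

If $H(1)\le3$, then $U^+\ge e^{-4}$, so $F_1^+\le C(A^2v)^k\le T^{-2}$ for $T$ large.

Suppose now that $H(1)>3$. Put $x_a=e^{-H(a)}$, and mark the values at $(1-\lambda)H$ by a tilde. Then

$$\tilde U=\int_{x_2}^{x_1}(1-\lambda)x^{-\lambda}\,dx\ge(1-\lambda)e^{3\lambda}U\ge e^\lambda U.$$

Also $\psi((1-\lambda)y)-\psi(y)\le2\lambda$ for $0\le y\le L$. Hence $\tilde F_1\le F_1$, so the regularization only reinforces the wrong ordering.

For the gradient step, put $Y=U^+/\tilde U-1$, where $U^+=\tilde x_1e^{-\rho u(1)}-\tilde x_2e^{-\rho u(2)}$. Then $|Y|\le C\sqrt v$, and in particular $U^+>0$. Using $x_a\pi_a=1/Z$ and $H(2)>H(1)$,

$$\mathbb E_t[U^+]-\tilde U\ge\frac\rho Z\Big(e^{\lambda H(2)}(r-\delta-\rho)-e^{\lambda H(1)}r\Big)\ge-\frac{2\rho(\delta+\rho)}Z.$$

By (13), it follows that $-\mathbb E_t[Y]\le C\rho b/L^2$.

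Because $k\ge5$, we have $W\ge e^{\bar H}\ge e^{-2H(2)/3}$, and so $x_2\le We^{-H(2)/3}$. With $\chi=e^{-H(2)/3}+1/L$, Lemma 1 and (13) give

$$\mathbb E_t[Y^2]\le C\rho^2\,\frac{x_1+x_2}{ZU^2}=C\rho^2\,\frac{U+2x_2}{ZU^2}\le C\rho b\Big(\frac1{L^2}+\frac\chi{A^2}\Big).$$

On $[H(2)-1,H(2)+1]$ we have $c\chi\le-\psi'\le C\chi$ and $|\psi''|\le C\chi$. The variable

$$\Theta=\log(F_1^+/\tilde F_1)=-2k\log(1+Y)+\psi(\tilde H(2)+\rho u(2))-\psi(\tilde H(2))$$

satisfies $|\Theta|\le1$. By Taylor's formula and (13),

$$\begin{aligned}\mathbb E_t[e^\Theta]-1&\le-2k\,\mathbb E_t[Y]+C\,\mathbb E_t[Y^2]-c\chi\rho f_2+C\chi\rho^2(1-\pi_2)\\&\le\rho b\big(C/L^2+C\chi/A^2-c\chi\big).\end{aligned}$$

These constants do not depend on $A$, and $\chi\ge1/L$. The right side is therefore nonpositive if we choose first $A$ and then $T$ large. Thus $\mathbb E_t[F_1^+]\le F_1$.

**Conclusion.** Let $F=e^2F_1+\sum_{a\ge2}F_a+\Gamma/(LT\sqrt v)$. In $\mathcal T$ we have shown that $\mathbb E_t[F^+]\le F+C/(LT)$. At the first exit from $\mathcal T$ we have $F\ge1$, since $\psi(H(2))\ge-2$ there.

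On the event (12), $H_\sigma\in\mathcal T$ and $F(H_\sigma)\le e^34^{-k}+o(1)$. By optional stopping, the probability of leaving $\mathcal T$ by time $T$ is at most $e^34^{-k}+o(1)<1/2$. ∎

## 4 Summary and discussion

For each fixed $k$, the best worst-case regret of the algorithm of [1], over all signed schedules, has exactly the order $\sqrt T$. It is attained by a constant step and a negative coefficient with linear decay (Proposition 1). Stable decaying schedules of the usual sign, including $\gamma_t=0$, are worse by a power of $T$ once there are enough arms (Proposition 2).

This is consistent with the experiments of [1, 2], where positive regularization helps to escape from a biased initial guess. The two signs serve different purposes, and item 3 of Proposition 1 uses both: one positive coefficient erases the previous preferences, and the negative coefficients that follow remove the poor arms.

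The results have the following limits.

- The exponent $C_\nu$ given by the proof is large, so the dependence on $k$ is far from $\sqrt k$. We have not tested the schedule numerically.
- Our rewards are bounded, whereas [1] requires only second moments.
- The logarithmic regret bound needs a lower bound on $\Delta_{\min}$ to choose the step.
- Proposition 2 does not cover non-monotone nonnegative schedules, and we do not claim that its exponents are attained.

## A Appendix

**Lemma 4.** Let $H_0=0$, $\rho_t=\rho\in(0,1]$ and $0\le\lambda_t\le1$. For $T$ large in terms of $k$, there is a Bernoulli bandit with $\mathrm{Reg}(T)\ge c\rho T/L^4$.

*Proof.* Give arm 1 the mean $1/2+\delta$ and all other arms the mean $1/2$, where $\delta=c'\rho/L^2$ and $c'$ is small. Write $\pi_t=\Pi_{H_t}$.

The preferences sum to zero, so $\pi_t(a)\le\min(1,e^{H_t(a)})$. Hence

$$\mathbb E_t[e^{-H_{t+1}(a)}]\le\max(1,e^{-H_t(a)})(1+2\pi_t(a))\le e^{-H_t(a)}+3.$$

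Thus $\mathbb E[e^{-H_t(a)}]\le1+3T$ for $t\le T$, and the negative part of each preference has second moment at most $CL^2$. Using the zero sum again, $v_t:=\mathbb E[H_t(1)^2]\le\bar v:=CL^2$.

Put $m_t=\mathbb E[H_t(1)]$ and $p_t=\mathbb E[\pi_t(1)(1-\pi_t(1))]$. Since $f_1(H_t)=\delta\pi_t(1)(1-\pi_t(1))$,

$$m_{t+1}=(1-\lambda_t)m_t+\rho\delta p_t.$$

Every arm has variance at least $3/16$, so $\mathbb E[u_t(1)^2]\ge3p_t/16$. Splitting according to whether $H_t(1)\ge-2L$ gives $\mathbb E[H_t(1)f_1(H_t)]\ge-2L\delta(p_t+T^{-2})$. For $\delta\le\rho/(64L)$ it follows that

$$v_{t+1}\ge(1-2\lambda_t)v_t+\rho^2p_t/8-T^{-2}.$$

The sequence $y_t=m_t-(8\delta/\rho)v_t$ therefore satisfies

$$y_{t+1}\le(1-\lambda_t)y_t+(8\delta/\rho)(\lambda_t\bar v+T^{-2}).$$

By induction $y_t\le(8\delta/\rho)(\bar v+t/T^2)$. Hence $m_t\le(8\delta/\rho)(2\bar v+1)\le1/2$ for $t\le T$ when $c'$ is small.

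The Cauchy–Schwarz inequality now gives

$$1/2\le\mathbb E[(1-H_t(1))_+]\le CL\,\mathbb P(H_t(1)\le1)^{1/2}.$$

When $H_t(1)\le1$, some other preference is at least $-1$, so $r(H_t)\ge c\delta$. Summing over $t<T$ yields $\mathrm{Reg}(T)\ge cT\delta/L^2$. ∎
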